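\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Risk-Sensitive Schr\"odinger Bridge Values with\\ Bounded Data Are Not Within a Uniform Factor\\ of Any KL Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value of the classical Schr\"odinger bridge is a Kullback--Leibler (KL) minimum under two marginal constraints. Behjoo proved that, for scalar Brownian dynamics, its risk-sensitive counterpart equals no such minimum against a reference with a regular endpoint law. This letter shows that it is not even comparable to one. For bounded Lipschitz drift and potential, in any dimension, no functional convex in the initial marginal approximates the value within a factor uniform over the marginals. This excludes every fixed reference and every convex divergence, even with a separate additive normalisation for each marginal. The result holds for the hard-constrained value at every risk parameter $\theta>0$ and for the fixed-point value at every $\theta\in(0,1)$. For the latter we construct the terminal multiplier, as a measure, for all marginals with full support, finite second moment and finite entropy. Multipliers that are functions already suffice when the functional is weakly lower semicontinuous in the target, as KL projections of probability references are. From a deterministic initial state, and with nonnegative potential, the fixed-point value does lie within a factor $1/(1-\theta^2)$ of a rescaled classical bridge value. For Brownian data no probability reference achieves a smaller factor.
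\end{abstract}

\section{Introduction}

Steering a diffusion between two prescribed laws at least mean cost is equivalent to projecting a reference path measure, in Kullback--Leibler (KL) divergence, onto the measures with those marginals~\cite{leonard}. Behjoo~\cite{behjoo} asked whether an equivalence of this kind persists when the mean is replaced by the entropic risk $\frac1\theta\log\EE\,e^{\theta\,\mathrm{cost}}$. There are two values to consider. The \emph{hard value} $\cJ_\theta$ minimises the risk under both marginal constraints. The \emph{fixed-point value} $J_\theta$ is read off from an unconstrained problem whose terminal cost has been tuned to produce the target.

The main result of~\cite[Prop.~3]{behjoo} is that, for one-dimensional Brownian motion without potential and $\theta\in(0,1)$, the identity
\begin{equation}\label{eq:old}
J_\theta(\mu,\nu)=\beta\inf_{Q_0=\mu,\,Q_1=\nu}\KL(Q\|R)+C(\mu)
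\end{equation}
cannot hold for all marginals if the endpoint law of $R$ has two-sided Gaussian bounds. A proof for $\cJ_\theta$ is sketched there for sufficiently small $\theta$. This leaves room for an irregular reference, a second normalisation depending on $\nu$, another divergence, or a projection that is only approximately right. It also leaves open other dynamics and, for the hard value, larger $\theta$.

This letter closes these possibilities for bounded Lipschitz drift and potential. The reason is convexity. If a fraction $\varepsilon$ of the initial mass is replaced by mass that is expensive to steer, a projection charges at most the fraction $\varepsilon$ of that expense. The entropic risk can charge a part of it that does not shrink with $\varepsilon$. Sending the target to infinity makes the discrepancy larger than any normalisation.

\paragraph*{Contributions}
Under the assumptions of Section~\ref{sec:prelim}, we prove
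(i) that no functional convex in $\mu$ approximates $J_\theta$, $0<\theta<1$, or $\cJ_\theta$, $\theta>0$, within any constant factor, even up to an additive term $C(\mu)$ (Propositions~\ref{prop:main} and~\ref{prop:hard});
(ii) that, for marginals with finite second moments and an initial law of full support, a measure-valued multiplier exists exactly when the target has finite entropy (Proposition~\ref{prop:exist}); and
(iii) that from a point mass, with nonnegative potential, a classical bridge approximates $J_\theta$ within the factor $1/(1-\theta^2)$, which for Brownian data is optimal among probability references (Propositions~\ref{prop:gauss} and~\ref{prop:sandwich}).
For $J_\theta$, (i) uses the multipliers of (ii) in general, and only multipliers that are functions when the functional is weakly lower semicontinuous in $\nu$. The latter case contains \eqref{eq:old} for every probability measure $R$. We do not prove uniqueness of the multiplier; Remark~\ref{rem:select} addresses this.

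\paragraph*{Related work}
The exponential criterion and its breakdown at finite $\theta$ are classical~\cite{jacobson,whittle}, and its linearisation by a logarithmic transform appears in~\cite{broek}. The two values are taken from~\cite{behjoo}, as is the idea of testing the dependence of the Gaussian value on the target mean, which we reuse in Section~\ref{sec:gauss}. That paper also observes breakdown for Gaussian initial laws and lists general existence of the multiplier as open. Cherian, Isik and Halder~\cite{cherian} solve the coupled Riccati equations of risk-sensitive Gaussian covariance steering near $\theta=0$. A R\'enyi-divergence description of risk-sensitive control is given in~\cite{kataoka}. That risk measures tend to be concave, rather than convex, under mixtures of laws is discussed in~\cite{acciaio}. Fixed-point arguments for the classical bridge go back to Fortet~\cite{fortet}; ours combines a standard degree argument on a simplex with an energy bound.

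\section{Preliminaries: the standard bridge}\label{sec:prelim}

On the horizon $[0,1]$ consider
\begin{equation}\label{eq:sde}
dX_t=(f_t(X_t)+u_t)\,dt+\sqrt{\kappa_t}\,dW_t,\qquad X_0\sim\mu,
\end{equation}
in $\RR^d$, with path cost $K=\int_0^1\bigl(|u_t|^2/(2\kappa_t)+V_t(X_t)\bigr)dt$. \emph{We assume that $f$ and $V$ are bounded and Lipschitz on $[0,1]\times\RR^d$, and that the scalar $\kappa$ is positive and Lipschitz.} A time change and a dilation reduce $\kappa$ to $1$, and adding a constant to $V$ shifts every value by that constant. We therefore take $\kappa\equiv1$ and $V\ge0$. The uncontrolled path law is $P^0_\mu$, or $P^0_x$ when $\mu=\delta_x$.

Write $\cP_2$ for the laws with finite second moment $m_\nu^2:=\int|y|^2d\nu$. The entropy of $\nu\in\cP_2$ is $H(\nu)=\int\rho\log\rho$ if $\nu$ has a density $\rho$, and $+\infty$ otherwise. The class of marginals is
\[
\cM:=\{\nu\in\cP_2:\ H(\nu)<\infty,\ \supp\nu=\RR^d\}.
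\]
We put $\gamma_s=\cN(0,sI)$, with density $g_s$ for $s>0$, and $\langle\phi,\nu\rangle=\int\phi\,d\nu$. Except when discussing the hard value, $\theta\in(0,1)$ and $\alpha:=1-\theta$. Constants $c$ depend only on $(d,f,V,\theta)$. We use the variational inequality $\EE^Q\phi\le\KL(Q\|P)+\log\EE^Pe^\phi$ and the weak compactness of the sublevel sets of $\KL(\cdot\|P)$~\cite[Sec.~1.4]{dupuis}.

Let $k_t(x,y)$, $t<1$, be the fundamental solution, with pole at $(1,y)$, of
\begin{equation}\label{eq:pde}
\partial_t\psi+f\cdot\nabla\psi+\tfrac12\Delta\psi=\alpha V\psi .
\end{equation}
It is continuous and is the Feynman--Kac kernel of the uncontrolled process killed at rate $\alpha V$. By the interior Schauder estimates, locally uniformly bounded families of solutions of \eqref{eq:pde} on $[0,1)\times\RR^d$ are precompact in $C^{1,2}_{\rm loc}$~\cite{friedman}. We need a kernel bound with the exact Gaussian exponent. Bounds of this type are known~\cite{qian}; we include a proof.

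\begin{lemma}[Kernel bound]\label{lem:kernel}
For all $t\in[0,1)$ and $x,y\in\RR^d$,
\begin{equation}\label{eq:kernel}
|\log k_t(x,y)-\log g_{1-t}(y-x)|\le c\,(1+|x-y|).
\end{equation}
\end{lemma}

\begin{proof}
Put $\tau=1-t$. By Girsanov's theorem, for almost every $y$ the ratio $k_t(x,y)/g_\tau(y-x)$ equals
\[
\EE\exp\Bigl(\int_0^\tau f\cdot dY-\int_0^\tau(\tfrac12|f|^2+\alpha V)\,ds\Bigr).
\]
The coefficients are evaluated at $(t+s,Y_s)$, where $Y_s=x+\frac s\tau(y-x)+\xi_s$ and $d\xi_s=dW_s-\xi_s\,ds/(\tau-s)$, $\xi_0=0$. The exponent differs from $\int f\cdot d\xi$ by at most $c(1+|x-y|)$. Next, $\EE e^{\pm2\int f\cdot dW}\le c$. Also $\xi_s/\sqrt{\tau-s}\sim\gamma_{s/\tau}$, so Jensen's inequality for the probability measure $ds/(2\sqrt{\tau(\tau-s)})$ bounds every exponential moment of $\int_0^\tau|\xi_s|\,ds/(\tau-s)$ uniformly in $\tau$. By Cauchy--Schwarz, $\EE e^{\pm\int f\cdot d\xi}\le c$. These two bounds give the two sides of \eqref{eq:kernel}, since $\EE e^A\,\EE e^{-A}\ge1$. Continuity extends \eqref{eq:kernel} to all $y$.
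\end{proof}

Let $u$ be a continuous feedback on $[0,1)\times\RR^d$. Under $P^0_\mu$, let $Z$ be the stochastic exponential of $\int u\cdot dW$, and put $T_j=(1-1/j)\wedge\inf\{t:|X_t|\ge j\}$. Then $Z_{T_j}P^0_\mu$ is the law of the process controlled up to $T_j$, and $\EE^0[Z_{T_j}\log Z_{T_j}]$ is its mean kinetic cost. The supremum over $j$ is the \emph{energy} $\cE(u)$. If it is finite, $(Z_{T_j})$ is uniformly integrable, $P^u:=Z_1P^0_\mu$ solves \eqref{eq:sde}, and
\begin{equation}\label{eq:girs}
\KL(P^u\|P^0_\mu)=\EE^{u}\!\int_0^1\tfrac12|u|^2dt=\cE(u).
\end{equation}
Every weak solution with this feedback and finite mean kinetic cost arises in this way; see~\cite{leonardG}. The terminal law $\nu=P^u_1$ satisfies
\begin{equation}\label{eq:moments}
m_\nu\le m_\mu+\sqrt{2\cE(u)}+c,\qquad H(\nu)\le\cE(u)+c .
\end{equation}
The first bound follows from \eqref{eq:sde}. The second follows from \eqref{eq:girs} by data processing, since the uncontrolled terminal density is bounded by Lemma~\ref{lem:kernel}.

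\begin{lemma}[Stability]\label{lem:stab}
If continuous feedbacks $u_n\to u$ locally uniformly on $[0,1)\times\RR^d$ and $\sup_n\cE(u_n)<\infty$, then $\cE(u)<\infty$ and $P^{u_n}(A)\to P^u(A)$ for every Borel set $A$ of paths.
\end{lemma}

\begin{proof}
For each $j$, $Z^n_{T_j}\to Z_{T_j}$ in probability, hence in $L^1$ by Scheff\'e's lemma. Fatou's lemma gives $\cE(u)\le\sup_n\cE(u_n)$. By \eqref{eq:girs} the densities $Z^n_1$ are uniformly integrable, hence weakly precompact in $L^1$. Any weak limit point has conditional expectation $Z_{T_j}$ on $\cF_{T_j}$ for every $j$. These $\sigma$-fields generate $\cF_1$, so the limit point is $Z_1$.
\end{proof}

\section{The risk-sensitive bridge}

\subsection{Multipliers and the two values}
The hard value is
\begin{equation}\label{eq:hard}
\cJ_\theta(\mu,\nu)=\inf_{u:\,X_0\sim\mu,\,X_1\sim\nu}\frac1\theta\log\EE\,e^{\theta K},\qquad\theta>0 .
\end{equation}
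The infimum may run over Markov feedbacks, as in~\cite{behjoo}, or over all adapted controls. Our results hold for either choice.

For the fixed-point value we allow the terminal datum of \eqref{eq:pde} to be a measure. A \emph{multiplier} is a nonzero positive measure $\Psi$ on $\RR^d$ with
\[
N_r(\Psi):=\int e^{-|y|^2/2+r|y|}\,\Psi(dy)<\infty\quad\text{for all }r>0 .
\]
Write $e^{-\alpha\lambda}$, with $\lambda\in(-\infty,\infty]$, for the density of its absolutely continuous part. Call $\Psi$ \emph{ordinary} if it has no singular part; it is then identified with the function $\lambda$. Set
\[
\psi_t(x)=\!\int\! k_t(x,y)\Psi(dy),\quad S_t=-\tfrac1\alpha\log\psi_t,\quad u=-\nabla S .
\]
By Lemma~\ref{lem:kernel} and the Schauder estimates, $\psi$ is a positive classical solution of \eqref{eq:pde} on $[0,1)\times\RR^d$. The same two facts give a convergence principle:
\begin{itemize}
\item[(C)] if $\Psi_n\to\Psi$ vaguely and $\sup_nN_r(\Psi_n)<\infty$ for every $r$, then $\psi^n\to\psi$ and $\nabla\psi^n\to\nabla\psi$ locally uniformly on $[0,1)\times\RR^d$.
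\end{itemize}

\begin{definition}[Fixed-point value]\label{def:value}
A multiplier \emph{enforces} $(\mu,\nu)$ if $S_0\in L^1(\mu)$, $\cE(u)<\infty$, $P^u_1=\nu$ and $\supp\Psi\subseteq\supp\nu$. Its value is
\begin{equation}\label{eq:J}
J_\theta(\mu,\nu)=\frac1\theta\log\langle e^{\theta S_0},\mu\rangle-\langle\lambda,\nu\rangle .
\end{equation}
\end{definition}

For ordinary multipliers this is the value of~\cite{behjoo}: $S$ solves the risk-sensitive Hamilton--Jacobi--Bellman equation with terminal cost $\lambda$, and the first term of \eqref{eq:J} is the unconstrained value. The support condition is then automatic, by Lemma~\ref{lem:energy}(i). Multiplying $\Psi$ by a constant changes neither $u$ nor $J_\theta$. In~\cite{behjoo} the value is treated as determined by the marginals. Accordingly, a statement about $J_\theta(\mu,\nu)$ is meant for each multiplier enforcing the pair, unless we say otherwise.

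\subsection{An energy identity}

\begin{lemma}[Energy identity and bounds]\label{lem:energy}
Let $\Psi$ be a multiplier and $\mu\in\cP_2$.

(i) If $S_0\in L^1(\mu)$ and $\cE(u)<\infty$, then $\nu=P^u_1$ is equivalent to Lebesgue measure restricted to $\{\lambda<\infty\}$, $\lambda\in L^1(\nu)$, and
\begin{equation}\label{eq:identity}
\langle S_0,\mu\rangle-\langle\lambda,\nu\rangle=(1+\theta)\,\cE(u)+\EE^u\!\int_0^1V\,dt .
\end{equation}

(ii) If $\Psi$ is ordinary and $\lambda\ge0$, then $S_0\ge0$ and $(1+\theta)\cE(u)\le\langle S_0,\mu\rangle<\infty$.

(iii) For any $\nu\in\cP_2$ with $H(\nu)<\infty$ and $\lambda\in L^1(\nu)$, and every $x$,
\begin{equation}\label{eq:pointwise}
S_0(x)-\langle\lambda,\nu\rangle\le\frac{H(\nu)}\alpha+\frac{(|x|+m_\nu+c)^2}{2\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:pde} reads $\partial_tS+f\cdot\nabla S+\frac12\Delta S=\frac\alpha2|\nabla S|^2-V$. Along the controlled process, It\^o's formula therefore gives
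\begin{equation}\label{eq:ito}
dS_t(X_t)=-\bigl(\tfrac{1+\theta}2|u|^2+V\bigr)dt-u\cdot dW .
\end{equation}

(i) We first show that $\psi_t(X_t)\to e^{-\alpha\lambda(X_1)}$ in $P^0_x$-probability as $t\uparrow1$. For the absolutely continuous part of $\Psi$ this is martingale convergence: its contribution to $e^{-\alpha\int_0^tV}\psi_t(X_t)$ is $\EE^0_x[e^{-\alpha\int_0^1V-\alpha\lambda(X_1)}\mid\cF_t]$. For the singular part $\Psi^s$, choose a compact Lebesgue-null set $A$ with $\int_{A^c}k_0(x,y)\Psi^s(dy)<\varepsilon$. Almost surely $X_1\notin A$, so the contribution of $A$ tends to zero by \eqref{eq:kernel}. The contribution of $A^c$, weighted by $e^{-\alpha\int_0^tV}$, has mean less than $\varepsilon$ for every $t$. This proves the claim.

By \eqref{eq:ito} and finite energy, $S_t(X_t)$ converges in $L^1(P^u)$. Since $P^u\ll P^0_\mu$, the limit is $\lambda(X_1)$. Taking expectations in \eqref{eq:ito} gives \eqref{eq:identity}.

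Under $P^0_\mu$, the process
\begin{equation}\label{eq:M}
M_t=e^{-\alpha\int_0^tV}\psi_t(X_t)/\psi_0(X_0)
\end{equation}
is the stochastic exponential of $\alpha\int u\cdot dW$. A continuous stochastic exponential has a positive limit exactly where the quadratic variation of its driver is finite. Hence, almost surely,
\[
\{Z_1>0\}=\{\textstyle\int_0^1|u|^2dt<\infty\}=\{\lambda(X_1)<\infty\}.
\]
The uncontrolled terminal law has a positive density, so the equivalence follows.

(ii) Here $\psi\le1$, so $S\ge0$. By \eqref{eq:kernel}, $S_0$ grows at most quadratically. Take expectations in \eqref{eq:ito} up to $T_j$ under $Z_{T_j}P^0_\mu$, and let $j\to\infty$.

(iii) If $\rho$ is the density of $\nu$, then $\psi_0(x)\ge\langle k_0(x,\cdot)e^{-\alpha\lambda}/\rho,\nu\rangle$. By Jensen's inequality,
\[
\alpha\bigl(S_0(x)-\langle\lambda,\nu\rangle\bigr)\le H(\nu)-\langle\log k_0(x,\cdot),\nu\rangle .
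\]
Now use $-\log k_0(x,y)\le\frac12(|x|+|y|+c)^2$ and Minkowski's inequality.
\end{proof}

\subsection{Existence of the multiplier}
We first match the target on a finite partition. Tile $[-n,n)^d$ by cubes of side $1/n$, add the complement as one more cell, and let $A_1,\dots,A_N$ be the cells of positive $\nu$-measure.

\begin{lemma}[Step multipliers]\label{lem:step}
Let $\mu,\nu\in\cP_2$. For each $n$ there is an ordinary multiplier $\lambda_n$, a finite constant on each $A_i$ and $+\infty$ elsewhere, that enforces a pair $(\mu,\nu_n)$ with
\[
\nu_n(A_i)=\nu(A_i)\ \text{for all } i,\qquad\langle\lambda_n,\nu_n\rangle=\langle\lambda_n,\nu\rangle=0 .
\]
Moreover $\nu_n\to\nu$ weakly. If $\nu$ has full support, then $\lambda_n$ is bounded and $\nu_n\in\cM$.
\end{lemma}

\begin{proof}
For $w$ in the probability simplex of $\RR^N$, let $\Psi_w=\sum_iw_i\mathbf1_{A_i}\,dy$. Some $w_i$ is at least $1/N$, so \eqref{eq:kernel} bounds $S_0$ by a quadratic independent of $w$. By Lemma~\ref{lem:energy}(ii) the energies are bounded uniformly in $w$. Let $\Phi_i(w)$ be the probability that the controlled process ends in $A_i$. By (C) and Lemma~\ref{lem:stab}, $\Phi$ is continuous. By Lemma~\ref{lem:energy}(i), it maps the simplex into itself, and $\Phi_i(w)=0$ exactly when $w_i=0$.

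The straight-line homotopy from $\Phi$ to the identity thus keeps the boundary in the boundary. So $\Phi$ has degree one and attains the interior point $(\nu(A_i))_i$, at some $w$ with positive entries. Rescale $\Psi_w$ so that $\langle\lambda_n,\nu\rangle=0$. Weak convergence holds because the cubes shrink and exhaust $\RR^d$. The last assertion follows from Lemma~\ref{lem:energy}(i) and \eqref{eq:moments}.
\end{proof}

\begin{proposition}[Existence]\label{prop:exist}
Let $\theta\in(0,1)$ and $\mu,\nu\in\cP_2$. Suppose that $\mu$ has full support or that $\nu$ has compact support. Then $(\mu,\nu)$ is enforced by a multiplier if and only if $H(\nu)<\infty$. If also $\theta<\frac12$ and $\nu$ has a density bounded by $be^{-|y|^2/2+b|y|}$ for some $b$, the multiplier can be taken ordinary.
\end{proposition}

\begin{proof}
Necessity is \eqref{eq:moments}. Suppose $H(\nu)<\infty$, and let $\Psi_n$ be the multipliers of Lemma~\ref{lem:step}.

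\emph{Step 1: bounds.} By \eqref{eq:pointwise}, $S^n_0\le U$ for a function $U$ of quadratic growth independent of $n$. By \eqref{eq:identity},
\[
0\le(1+\theta)\cE(u_n)\le\langle S_0^n,\mu\rangle\le\langle U,\mu\rangle .
\]
Hence the energies are bounded and $(S_0^n)$ is bounded in $L^1(\mu)$. Every ball of positive $\mu$-measure therefore contains points $x_n$ with $\sup_n\psi^n_0(x_n)<\infty$.

If $\mu$ has full support, apply this to the unit balls centred at $\pm\ell e_i$, $1\le i\le d$. On such a ball, \eqref{eq:kernel} gives $k_0(x,y)\ge b_\ell\,e^{-|y|^2/2\pm\ell y_i-c|y|}$ with $b_\ell>0$. Since $\ell$ is arbitrary, $\sup_nN_r(\Psi_n)<\infty$ for every $r$. If $\nu$ has compact support, the $\Psi_n$ are eventually carried by a fixed compact set, and one ball gives the same conclusion.

\emph{Step 2: the limit.} Along a subsequence, $\Psi_n\to\Psi$ vaguely, and $\supp\Psi\subseteq\supp\nu$ by the choice of cells. By (C), $\psi_0\ge e^{-\alpha U}$, so $\Psi\ne0$ and $u_n\to u$ locally uniformly. Fatou's lemma gives $S_0\in L^1(\mu)$. Lemma~\ref{lem:stab} gives $\cE(u)<\infty$ and $P^u_1=\lim\nu_n=\nu$. Thus $\Psi$ enforces $(\mu,\nu)$.

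\emph{Step 3: no singular part for $\theta<\frac12$.} Write $\psi_1^n=e^{-\alpha\lambda_n}$ and $Q^n=M^n_1P^0_\mu$, with $M^n$ as in \eqref{eq:M}. This is the law with feedback $\alpha u_n$. Its relative entropy with respect to $P^0_\mu$ is finite, because $\psi_1^n$ is bounded and $S_0^n\le U$. Put $E_n=\EE^{Q^n}\int\frac12|u_n|^2dt$. Girsanov's theorem, applied up to $T_j$ with $j\to\infty$, gives
\[
\KL(Q^n\|P^0_\mu)=\alpha^2E_n,\qquad\KL(Q^n\|P^{u_n})=\theta^2E_n .
\]
By \eqref{eq:M} and the variational inequality,
\begin{align*}
\alpha^2E_n&\le\EE^{Q^n}\log\psi_1^n(X_1)+\alpha\langle U,\mu\rangle\\
&\le\theta^2E_n+\log\langle\psi^n_1,\nu_n\rangle+\alpha\langle U,\mu\rangle .
\end{align*}
Here $\langle\psi_1^n,\nu_n\rangle=\langle\psi^n_1,\nu\rangle\le bN_b(\Psi_n)$, and $\alpha^2-\theta^2=1-2\theta>0$. So $E_n$ is bounded, and the terminal densities of the $Q^n$ are locally uniformly integrable. These densities are $\psi^n_1(y)\int k_0(x,y)\psi_0^n(x)^{-1}\mu(dx)$, and the integral is bounded below on compact sets, uniformly in $n$. Hence $(\psi_1^n)$ is locally uniformly integrable and $\Psi$ is absolutely continuous.
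\end{proof}

In particular, every pair in $\cM\times\cM$ has a fixed-point value.

\section{Neither value has an approximate KL dual}\label{sec:main}

\subsection{What is excluded}

\begin{definition}[Approximation within a factor]\label{def:approx}
Let $F$ be $J_\theta$ or $\cJ_\theta$, and $1\le\Lambda<\infty$. A functional $D:\cM\times\cM\to(-\infty,\infty]$ is a \emph{$\Lambda$-approximation} of $F$ if, for some $C:\cM\to\RR$ and all $\mu,\nu\in\cM$,
\begin{equation}\label{eq:approx}
D(\mu,\nu)-C(\mu)\le F(\mu,\nu)\le\Lambda D(\mu,\nu)+C(\mu).
\end{equation}
\end{definition}

The example to keep in mind is
\begin{equation}\label{eq:example}
D(\mu,\nu)=\beta\inf_{Q_0=\mu,\,Q_1=\nu}\KL(Q\|R)+C_1(\nu),
\end{equation}
with $\beta>0$ and arbitrary $R$ and $C_1$. An identity $F=D+C_0(\mu)$ is the case $\Lambda=1$, $C=|C_0|$. The functional \eqref{eq:example} is convex in $\mu$, because a mixture of admissible laws is admissible for the mixed marginal. It remains so if $R$ and $\beta$ depend on $\nu$, or if $\KL$ is replaced by any divergence convex in $Q$. If $R$ is a fixed probability measure, $\beta$ is constant and $C_1=0$, then $D$ is also weakly lower semicontinuous in $\nu$, by compactness of the sublevel sets.

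Both proofs below use one Gaussian integral. Let $X\sim\gamma_s$, $0<p<1/s$ and $b\in\RR$, and let $\varrho_L$ be either $|X-Le_1|$ or $|X|+L$. Then, as $L\to\infty$,
\begin{equation}\label{eq:laplace}
\log\EE\,e^{p\varrho_L^2/2+b\varrho_L}=\frac{pL^2}{2(1-ps)}+o(L^2).
\end{equation}
For $b=0$, complete the square, in polar coordinates in the second case. The linear term is absorbed by an arbitrarily small change of $p$.

\subsection{The fixed-point value}

\begin{proposition}[No convex approximation of $J_\theta$]\label{prop:main}
Let $d\ge1$, let $(f,\kappa,V)$ be as in Section~\ref{sec:prelim}, and let $\theta\in(0,1)$ and $1\le\Lambda<\infty$.

(a) No functional $D$ convex in $\mu$ is a $\Lambda$-approximation of $J_\theta$.

(b) If $D$ is convex in $\mu$ and weakly lower semicontinuous in $\nu$, then, for every $C$, \eqref{eq:approx} already fails for some ordinary multiplier $\lambda$ that is bounded or quadratic.
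\end{proposition}

\begin{proof}
Suppose \eqref{eq:approx} holds: for all multipliers in case (a), and for bounded and quadratic ones in case (b).

\emph{Step 1: three initial laws.} For $0<s<\alpha/\theta$ put $A(s)=1/(\alpha(\alpha-\theta s))$. Let $s_0=\alpha/(2\theta)$, so that $A(s_0)=2/\alpha^2$. Choose $\sigma<\alpha/\theta$ close to $\alpha/\theta$, and $h>0$ small, so that
\begin{equation}\label{eq:choice}
\Gamma:=\frac1{2(\alpha(1+h)-\theta\sigma)}-\frac1{2\alpha}>\Lambda\,(A(s_0)+1).
\end{equation}
Set $\varepsilon=1/A(\sigma)\in(0,1)$ and $\bar\mu=(1-\varepsilon)\gamma_{s_0}+\varepsilon\gamma_\sigma\in\cM$. These laws stay fixed as $L\to\infty$.

\emph{Step 2: a target that is expensive from the mixture.} Take $\lambda(y)=|y-Le_1|^2/(2\alpha h)$. As a function of $y$, the product $g_1(y-x)e^{-\alpha\lambda(y)}$ is a constant multiple of $e^{-|x-Le_1|^2/(2(1+h))}$ times a Gaussian density. That density has a fixed covariance, and its mean is within $|x-Le_1|$ of $x$. Lemma~\ref{lem:kernel} therefore gives, uniformly in $x$ and $L$,
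\begin{equation}\label{eq:S0}
S_0(x)=\frac{|x-Le_1|^2}{2\alpha(1+h)}+O(1+|x-Le_1|).
\end{equation}
In particular $\langle S_0,\bar\mu\rangle\le L^2/(2\alpha)+O(L)$. By Lemma~\ref{lem:energy}(ii), the energy of the process started from $\bar\mu$ obeys the same bound. Let $\nu_L$ be its terminal law. By Lemma~\ref{lem:energy}(i) and \eqref{eq:moments}, $\nu_L\in\cM$ and
\begin{equation}\label{eq:nuL}
H(\nu_L)\le\frac{L^2}{2\alpha}+O(L),\qquad m_{\nu_L}\le\frac L{\sqrt\alpha}+O(1).
\end{equation}
The multiplier $\lambda$ enforces $(\bar\mu,\nu_L)$, and $\langle\lambda,\nu_L\rangle\le\langle S_0,\bar\mu\rangle$ by \eqref{eq:identity}. Using \eqref{eq:S0} and \eqref{eq:laplace},
\begin{align}
J_\theta(\bar\mu,\nu_L)&\ge\tfrac1\theta\log\bigl(\varepsilon\langle e^{\theta S_0},\gamma_\sigma\rangle\bigr)-\langle S_0,\bar\mu\rangle\notag\\
&\ge\Gamma L^2+o(L^2).\label{eq:lower}
\end{align}
The weight $\varepsilon$ has disappeared from the leading term.

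\emph{Step 3: the same target from each component.} Let $s\in\{s_0,\sigma\}$, and consider any multiplier with $\lambda\in L^1(\nu_L)$. By \eqref{eq:pointwise}, \eqref{eq:nuL} and \eqref{eq:laplace} with $p=\theta/\alpha$,
\begin{align}
\tfrac1\theta\log\langle e^{\theta S_0},\gamma_s\rangle&-\langle\lambda,\nu_L\rangle\notag\\
&\le\frac{L^2}{2\alpha^2}+\frac{L^2}{2\alpha(\alpha-\theta s)}+o(L^2)\notag\\
&\le A(s)L^2+o(L^2),\label{eq:upper}
\end{align}
with a remainder that does not depend on the multiplier.

In case (a), Proposition~\ref{prop:exist} supplies a multiplier enforcing $(\gamma_s,\nu_L)$, and the left side of \eqref{eq:upper} is its value. The first inequality in \eqref{eq:approx} gives
\begin{equation}\label{eq:Dupper}
D(\gamma_s,\nu_L)\le A(s)L^2+o(L^2).
\end{equation}
In case (b), apply Lemma~\ref{lem:step} to $(\gamma_s,\nu_L)$. It supplies bounded $\lambda_n$ enforcing $(\gamma_s,\nu_{L,n})$, where $\nu_{L,n}\in\cM$ and $\nu_{L,n}\to\nu_L$ weakly. Since $\langle\lambda_n,\nu_{L,n}\rangle=\langle\lambda_n,\nu_L\rangle$, the value of $\lambda_n$ is again the left side of \eqref{eq:upper}. Thus $D(\gamma_s,\nu_{L,n})$ obeys the bound \eqref{eq:Dupper} uniformly in $n$. Lower semicontinuity yields \eqref{eq:Dupper} itself.

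\emph{Step 4: convexity.} By \eqref{eq:approx}, convexity and \eqref{eq:Dupper},
\begin{align*}
J_\theta(\bar\mu,\nu_L)&\le\Lambda\bigl((1-\varepsilon)A(s_0)+\varepsilon A(\sigma)\bigr)L^2+o(L^2)\\
&\le\Lambda\,(A(s_0)+1)L^2+o(L^2).
\end{align*}
This contradicts \eqref{eq:choice} and \eqref{eq:lower}.
\end{proof}

Part (b) contains~\cite[Prop.~3]{behjoo} and needs neither measure-valued multipliers nor an existence hypothesis. If one assumes, as in~\cite{behjoo}, that the pairs under consideration have ordinary multipliers, the proof of (a) also uses only those.

\begin{remark}[Choosing among multipliers does not help]\label{rem:select}
Enlarge the class of targets to include the compactly supported laws of finite entropy. Then (a) holds even if \eqref{eq:approx} is required for just one multiplier per pair, chosen arbitrarily. To see this, generate $\nu_L$ in Step~2 from $\Psi=\mathbf1_{\{|y-Le_1|\le1\}}dy$. Every multiplier enforcing $(\bar\mu,\nu_L)$ is supported in this ball. Once normalised to unit mass, it satisfies \eqref{eq:S0} with $h=0$, uniformly, by Lemma~\ref{lem:kernel}. So \eqref{eq:lower} holds for all these multipliers. The bound \eqref{eq:nuL} is obtained as before, and Step~3 already applies to every multiplier.
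\end{remark}

\subsection{The hard value}

\begin{proposition}[No convex approximation of $\cJ_\theta$]\label{prop:hard}
Let $d\ge1$, let $(f,\kappa,V)$ be as in Section~\ref{sec:prelim}, and let $\theta>0$ and $1\le\Lambda<\infty$. No $\Lambda$-approximation of $\cJ_\theta$ is convex in $\mu$. Nor is it convex in $\nu$ for even one fixed $\mu\in\cM$.
\end{proposition}

\begin{proof}
Superscripts denote coordinates. For every control, $W$ is independent of $X_0$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
K\ge\tfrac12\bigl(X^1_1-X^1_0-W^1_1-\|f\|_\infty\bigr)_+^2 .
\end{equation}

\emph{Step 1: three initial laws.} Choose $0<\delta<\eta<\theta^{-1/2}$ with $(1-\theta\delta^2)^{-1}>2\Lambda$. For large $\sigma$ put $\omega=\eta/\sqrt\sigma$, and let $dY=-\omega Y\,dt+dW$ with $Y_0\sim\gamma_\sigma$. Then $Y_t\sim\gamma_{s(t)}$, where
\[
s(t)=\sigma e^{-2\omega t}+\frac{1-e^{-2\omega t}}{2\omega},\quad s:=s(1)=\sigma-2\eta\sqrt\sigma+O(1).
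\]
Fix $\sigma$ so large that $s(t)\le\sigma$ for all $t$, $s>1$, and $\sqrt\sigma-\delta>\sqrt s$. Set $\varepsilon=1-\theta\eta^2$ and
\[
\bar\mu=(1-\varepsilon)\gamma_{s-1}+\varepsilon\gamma_\sigma,\qquad\nu_L=\cN(Le_1,sI).
\]

\emph{Step 2: the components.} The feedback $Le_1-f$ steers $\gamma_{s-1}$ to $\nu_L$, so $\cJ_\theta(\gamma_{s-1},\nu_L)\le L^2/2+O(L)$. The feedback $Le_1-\omega(x-tLe_1)-f$ gives $X_t=tLe_1+Y_t$ and steers $\gamma_\sigma$ to $\nu_L$. By Jensen's inequality in time, its cost satisfies
\[
\EE e^{\theta K}\le e^{\theta\|V\|_\infty}\int_0^1\EE\,e^{\frac\theta2(L+\|f\|_\infty+\omega|Y_t|)^2}dt .
\]
Each coordinate of $\omega Y_t$ has variance at most $\eta^2$, so \eqref{eq:laplace} gives $\cJ_\theta(\gamma_\sigma,\nu_L)\le L^2/(2\varepsilon)+o(L^2)$. A $\Lambda$-approximation convex in $\mu$ would then force
\begin{equation}\label{eq:hardupper}
\cJ_\theta(\bar\mu,\nu_L)\le\Lambda L^2+o(L^2).
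\end{equation}

\emph{Step 3: the mixture.} Take any control steering $\bar\mu$ to $\nu_L$, and $z>0$. Consider the events
\begin{align*}
E&=\{X_0^1\le-z\sqrt\sigma L,\ W^1_1\le0\},\\
E'&=\{X_1^1\le L-z(\sqrt\sigma-\delta)L\}.
\end{align*}
Their probabilities do not depend on the control. That of $E$ is $e^{-z^2L^2/2+o(L^2)}$. That of $E'$ is exponentially smaller, because $\sqrt\sigma-\delta>\sqrt s$. On $E\setminus E'$, \eqref{eq:CS} gives $K\ge\frac12((1+\delta z)L-\|f\|_\infty)_+^2$. Hence
\[
\liminf_{L\to\infty}\frac{\cJ_\theta(\bar\mu,\nu_L)}{L^2}\ge\frac{(1+\delta z)^2}2-\frac{z^2}{2\theta}.
\]
At $z=\theta\delta/(1-\theta\delta^2)$ the right side equals $1/(2(1-\theta\delta^2))>\Lambda$, contradicting \eqref{eq:hardupper}.

\emph{Step 4: convexity in the target.} Fix $\mu\in\cM$ and now put $\nu_L=\mu*\cN(Le_1,I)\in\cM$. The feedback $Le_1-f$ shows that $\cJ_\theta(\mu,\nu_L)\le L^2/2+O(1+L)$. Let $0<\varepsilon<1/\Lambda$ and $\bar\nu_L=(1-\varepsilon)\nu_0+\varepsilon\nu_L$. Convexity of $D(\mu,\cdot)$ would give $\cJ_\theta(\mu,\bar\nu_L)\le\Lambda\varepsilon L^2/2+O(L)$.

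Choose $b$ with $\nu_0(|y^1|>b)\le\varepsilon/4$. Under any control reaching $\bar\nu_L$, we have $X_0+W_1\sim\nu_0$, while $X_1^1\ge L-b$ with probability at least $\varepsilon/2$. So $X_1^1-X_0^1-W_1^1\ge L-2b$ with probability at least $\varepsilon/4$. By \eqref{eq:CS}, $\cJ_\theta(\mu,\bar\nu_L)\ge L^2/2-O(L)$, a contradiction.
\end{proof}

\section{The Gaussian case: a fixed initial law}\label{sec:gauss}

Proposition~\ref{prop:main} varies the initial law. We now fix it, so that the reference may be adapted to it, and bound the best possible factor from below. As in~\cite{behjoo}, Gaussian pairs are evaluated with their quadratic multiplier.

\begin{proposition}[Lower bound on the factor]\label{prop:gauss}
Let $f\equiv0$, $\kappa\equiv1$, $V\equiv0$, $\theta\in(0,1)$ and $\mu=\gamma_\sigma$ with $\sigma\ge0$. Let $D$ be a convex, weakly lower semicontinuous map from the probability measures on $\RR^d$ to $(-\infty,\infty]$. If $\Lambda\ge1$, $C\in\RR$, and $D-C\le J_\theta(\mu,\cdot)\le\Lambda D+C$ on all isotropic Gaussian targets, then
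\begin{equation}\label{eq:factor}
\Lambda>1\quad\text{and}\quad\Lambda\ge\frac1{(1-\theta)(1+\theta+\theta\sigma)} .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the value.} Take $\lambda(y)=\frac a{2\alpha}|y|^2-b\cdot y$ with $-1<a\le0$ and $b\in\RR^d$. Put $w_t=1+a(1-t)$ and $q=\theta/\alpha$. A Gaussian integration gives $u_t(x)=(b-ax/\alpha)/w_t$. The terminal law is $\cN(m,s(a)I)$, where
\[
s(a)=\sigma(1+a)^{-2/\alpha}+\int_0^1w_t^{-2/\alpha}dt
\]
is strictly decreasing in $a$. The mean control $\bar u_t$ satisfies $\dot{\bar u}=q(\dot w/w)\bar u$ and $\bar u_0=b/w_0$. Hence $\bar u_t=m\,w_t^q/\int_0^1w^q$, and every $m$ is reached by exactly one $b$.

The law of $u_t-\bar u_t$ does not depend on $b$. Also $S_0(x)=-\frac\chi2|x|^2-\bar u_0\cdot x+\text{const}$, with $\chi=|a|/(\alpha w_0)$. Inserting these facts in \eqref{eq:J} and \eqref{eq:identity} gives $J_\theta=c_2(a)|m|^2+c_0(a)$, where
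\begin{equation}\label{eq:c2}
c_2(a)=\frac{(1+\theta)\int_0^1w^{2q}+\theta\sigma w_0^{2q}/(1+\theta\sigma\chi)}{2\bigl(\int_0^1w^q\bigr)^2}.
\end{equation}
In particular $c_2(0)=(1+\theta+\theta\sigma)/2$. For $a<0$ we have
\[
\int_0^1w^p\,dt=\frac{1-w_0^{p+1}}{(p+1)(1-w_0)} .
\]
Moreover $q+1=1/\alpha$ and $2q+1=(1+\theta)/\alpha$. As $a\downarrow-1$, the second term in the numerator of \eqref{eq:c2} is $O(w_0^{2q+1})$. Therefore
\begin{equation}\label{eq:c2lim}
c_2(a)=\frac{1-w_0+o(w_0)}{2\alpha},\qquad w_0=1+a\downarrow0 .
\end{equation}

\emph{Step 2: Jensen's inequality.} For $a<a'\le0$, the law $\cN(m,s(a)I)$ is the average of $\cN(m+Y,s(a')I)$ over $Y\sim\gamma_{s(a)-s(a')}$. By the Fenchel--Moreau theorem, $D$ is a supremum of functionals $\langle\phi,\cdot\rangle$ with $\phi$ bounded and continuous, so it obeys Jensen's inequality for this average. Consequently $c_2(a)|m|^2\le\Lambda c_2(a')|m|^2+O(1)$ as $|m|\to\infty$. Letting $a\downarrow-1$ gives $\Lambda\ge1/(2\alpha c_2(a'))$. The choice $a'=0$ is the second bound in \eqref{eq:factor}. By \eqref{eq:c2lim}, a choice of $a'$ near $-1$ gives the first.
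\end{proof}

The hypotheses on $D$ hold for $\nu\mapsto\beta\inf_{Q_0=\mu,Q_1=\nu}\KL(Q\|R)$ with any probability measure $R$. Thus \eqref{eq:old} fails for each single isotropic Gaussian initial law centred at the origin. From a point mass, \eqref{eq:factor} reads $\Lambda\ge1/(1-\theta^2)$.

\section{What remains of the projection}

The last bound is attained. We return to the general data of Section~\ref{sec:prelim} and, for $\beta>0$, define
\[
\cB_\beta(\mu,\nu)=\inf_{Q_0=\mu,\,Q_1=\nu}\Bigl\{\beta\KL(Q\|P^0_\mu)+\EE^Q\!\int_0^1V\,dt\Bigr\}.
\]
This is $\beta$ times the classical bridge value with potential $V/\beta$.

\begin{proposition}[Two classical bridges bracket the value]\label{prop:sandwich}
Let $\theta\in(0,1)$ and $V\ge0$, and let a multiplier enforce $(\mu,\nu)\in\cP_2\times\cP_2$. Put $G=\frac1\theta\log\langle e^{\theta S_0},\mu\rangle-\langle S_0,\mu\rangle\in[0,\infty]$. Then
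\begin{equation}\label{eq:sandwich}
\cB_{1+\theta}+G\le J_\theta\le\cB_{1/(1-\theta)}+G\le\frac{\cB_{1+\theta}}{1-\theta^2}+G .
\end{equation}
If $\mu$ is a point mass, then $G=0$. For $f\equiv0$, $\kappa\equiv1$, $V\equiv0$ and $\mu=\delta_0$, no functional $D$ as in Proposition~\ref{prop:gauss} achieves a factor smaller than $1/(1-\theta^2)$.
\end{proposition}

\begin{proof}
By \eqref{eq:J}, $J_\theta=G+\langle S_0,\mu\rangle-\langle\lambda,\nu\rangle$. The first inequality is then \eqref{eq:identity} combined with \eqref{eq:girs}.

For the second, let $Q$ have marginals $\mu,\nu$ and finite relative entropy, and let $Q_x$ be its conditional law given $X_0=x$. Since $\psi_0(x)\ge\EE^0_xe^{-\alpha\int V-\alpha\lambda(X_1)}$, the variational inequality gives
\[
S_0(x)\le\tfrac1\alpha\KL(Q_x\|P^0_x)+\EE^{Q_x}\Bigl[\int_0^1V\,dt+\lambda(X_1)\Bigr].
\]
Integrate against $\mu$, subtract $\langle\lambda,\nu\rangle$, and minimise over $Q$. The third inequality holds because $V\ge0$ and $1/\alpha=(1+\theta)/(1-\theta^2)$. Optimality is Proposition~\ref{prop:gauss} with $\sigma=0$.
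\end{proof}

The unbounded discrepancy of Proposition~\ref{prop:main} therefore comes entirely from $G$, the premium charged for the randomness of the initial state. The rest of the value is always within the factor $1/(1-\theta^2)$ of a KL projection. The hard value behaves differently: by Proposition~\ref{prop:hard}, fixing the initial law in $\cM$ does not restore a finite factor.

\section{Conclusion}

For bounded Lipschitz data, neither risk-sensitive bridge value is within a uniform factor of a functional convex in the initial marginal, and so neither is within such a factor of a KL projection. From a point mass, the fixed-point value is within $1/(1-\theta^2)$ of one when $V\ge0$, and this constant is exact for Brownian data. Three questions are left open here: whether the multiplier is unique, whether its singular part can be excluded beyond the range of Proposition~\ref{prop:exist}, and whether the results extend to unbounded coefficients such as quadratic potentials.

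\end{document}
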